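# The Complexity Exponent of SVRG with an Adaptive Stepsize Based on Local Lipschitz Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu, Han and Guo proposed SVRG-AS, a stochastic variance reduced gradient method with stepsize $1/(m^hL_k)$. Here $m$ is the epoch length, $L_k$ is a moving average of local Lipschitz estimates, and the exponent $h\in[1/2,1)$ increases with the outer and inner counters. Their convergence theorem needs $m>\kappa^4$, where $\kappa$ is the condition number, and they leave the best $h$ and the best moving average open. We determine how far this result can be improved for strongly convex sums of smooth convex functions. For every fixed moving average and the best choice of $m\ge2$ and $h$, the asymptotic worst-case number of inner iterations per digit of accuracy is $\kappa^{5/4}$, up to logarithmic factors. It is attained when $h$ rises from about $4/5$ to $1$ inside each epoch. If the stepsize is constant inside each epoch, the answer is $\kappa^{4/3}$, attained near $h=3/4$. If $h$ may rise to $H\in[1,2]$ while the factors $m^{-h}$ still sum to at least one per epoch, the answer is $\kappa^{5/(3+H)}$.

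**Keywords** stochastic variance reduced methods · adaptive stepsize · Lipschitz constant · lower bound

## 1 Introduction

We consider the finite-sum problem

$$\min_{w\in\mathbb R^d}F(w)=\frac1n\sum_{i=1}^nf_i(w),\tag{1.1}$$

where each $f_i$ is convex with an $L$-Lipschitz gradient, $F$ is $\mu$-strongly convex, and $L/\mu\le\kappa$. With a stepsize of order $1/L$ and a randomly selected snapshot, SVRG [1] solves (1.1) to accuracy $\varepsilon$ with $O((n+\kappa)\ln(1/\varepsilon))$ component gradients.

Since $L$ is often unknown, several methods read the stepsize from the full gradients at two consecutive snapshots. SVRG-BB [2] divides the Barzilai-Borwein stepsize [3] by the epoch length $m$, and its convergence theorem takes $m$ of order $\kappa^3$. The best guarantee we know for SVRG with such a secant stepsize is the bound $O((n+\kappa^2)\ln(1/\varepsilon))$ reported by Li, Wang and Giannakis [4]. AdaGrad-type stepsizes [5] are a different approach, which we do not study.

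Liu, Han and Guo [6] use the local Lipschitz estimate of [7], average it over a window, and replace the divisor $m$ by $m^h$. Their exponent $h$ may change inside an epoch. They close by asking for the best function $h$ and the best moving average. We answer both questions for their method SVRG-AS, up to logarithmic factors.

This paper makes three contributions. In each, the moving average is arbitrary but fixed, the cost is the asymptotic worst-case number of inner iterations per digit, and powers of $\ln\kappa$ are ignored.

1) We prove that every $m\ge2$ and every nondecreasing $h$ with values in $[1/2,1]$ cost at least $\kappa^{5/4}$. The bound becomes $\kappa^{4/3}$ if $h$ does not vary inside an epoch. The examples have $n\le\kappa$ and $d=O(\ln\kappa)$.
2) We prove that both bounds are attained on the whole problem class, with $m$ and $h$ chosen from an upper bound on the condition number. This lowers the exponent $4$ of [6] and the exponent $2$ of [4] to $5/4$.
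3) We show that the remaining loss is caused by the restriction $h\le1$. For the schedules with ceiling $H\in[1,2]$ defined in Section 2.3, the optimal exponent is $5/(3+H)$. In particular, $H=2$ restores nearly linear dependence on $\kappa$.

Section 2 recalls the method and defines its cost. Section 3 proves the lower bounds and Section 4 the upper bounds. Section 5 concludes, and three auxiliary lemmas are in the Appendix.

## 2 Background

**Assumption 1** *Each $f_i$ is convex with an $L$-Lipschitz gradient, $F$ is $\mu$-strongly convex, and $L/\mu\le\kappa$.*

Let $w_*$ minimize $F$. We write $\Delta(w)=F(w)-F(w_*)$, and $\Delta_k=\Delta(\tilde w_k)$ for the snapshots $\tilde w_k$.

### 2.1 Local Estimation of the Lipschitz Constant

Fix $c\ge1$ and positive weights $\beta_0,\dots,\beta_{c-1}$ with sum one. Define

$$\Lambda_k=\frac{\|\nabla F(\tilde w_k)-\nabla F(\tilde w_{k-1})\|}{\|\tilde w_k-\tilde w_{k-1}\|},\qquad L_k=\sum_{i=0}^{c-1}\beta_i\Lambda_{k-i}.\tag{2.1}$$

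For $k<c$, let $L_k$ be any convex combination of $\Lambda_1,\dots,\Lambda_k$. If two snapshots coincide, the quotient is evaluated at any other pair of distinct points. Thus $\mu\le L_k\le L$. Both moving averages of [6] have this form.

The letter $C$ denotes absolute constants, and $C_\beta$ denotes constants that depend only on the weights. The symbol $\asymp$ means equality up to absolute constant factors.

### 2.2 The SVRG-AS Method

> **Algorithm 2.1** SVRG-AS [6]
>
> **Parameters:** epoch length $m$, exponents $h(k,t)$, weights $\beta$, initial stepsize $\eta^{\rm in}>0$, initial point $\tilde w_0$.
>
> For $k=0,1,2,\dots$:
> 1. Set $w_0=\tilde w_k$ and compute $\nabla F(w_0)$. If $k\ge1$, compute $L_k$ by (2.1).
> 2. For $t=0,\dots,m-1$:
>    - set $\eta_t=\eta^{\rm in}$ if $k=0$, and $\eta_t=m^{-h(k,t)}/L_k$ otherwise;
>    - draw $i_t$ uniformly and independently from $\{1,\dots,n\}$;
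>    - set $v_t=\nabla f_{i_t}(w_t)-\nabla f_{i_t}(w_0)+\nabla F(w_0)$ and $w_{t+1}=w_t-\eta_tv_t$.
> 3. Set $\tilde w_{k+1}=w_m$.

Theorem 4 of [6] asserts linear convergence in expectation when $m^h>\kappa^2(1+1/\theta_1)$ and $m^{1-h}>\kappa^2+\theta_1\kappa/2$, where $\theta_1\in(0,1)$. These conditions force $m>\kappa^4$.

From the analysis of SVRG we use only the following inequality of [1], restated as Lemma 3 in [6]. Given $w_0$ and $w_t$,

$$E\|v_t\|^2\le4L[\Delta(w_t)+\Delta(w_0)].\tag{2.2}$$

### 2.3 Schedules and Their Cost

Put $a_{k,t}=m^{-h(k,t)}$. For $H\in[1,2]$, we call $(m,h)$ a *schedule with ceiling $H$* if $m\ge2$, $h$ is nondecreasing in $k$ and in $t$, and

$$\tfrac12\le h(k,t)\le H,\qquad\sum_{t=0}^{m-1}a_{k,t}\ge1\quad(k\ge1).$$

The last condition is automatic when $H=1$. The limits $a_t=\lim_ka_{k,t}$ exist, and we set

$$\tau=\sum_{t=0}^{m-1}a_t,\qquad\bar a=\frac1\tau\sum_{t=0}^{m-1}a_t^2,\qquad\theta=(\kappa^2a_{m-1})^{-1/3}.\tag{2.3}$$

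A schedule is *flat* if $a_t$ does not depend on $t$. Every choice $h(\delta_1k+\delta_2t)$ of [6], with $\delta_1,\delta_2\ge0$, has ceiling $1$. It is flat if $\delta_1>0$ or $\delta_2=0$.

For given parameters of the algorithm, define

$$\rho=\sup\ \limsup_{k\to\infty}(E\Delta_k)^{1/k},\qquad W=\frac m{\ln(1/\rho)}.$$

The supremum is over all problems satisfying Assumption 1 and all initial points. We set $W=\infty$ if $\rho\ge1$. Thus $W$ is the asymptotic worst-case number of inner iterations needed to divide the expected gap by $e$.

## 3 The Lower Bound

Multiplying all $f_i$ by a constant and dividing $\eta^{\rm in}$ by the same constant does not change the iterates. So in our examples we may take $\mu=1$ and assume $\eta^{\rm in}\le1/\kappa$.

The following heuristic guides the proof. The estimate $L_k$ can be as small as $1$, so stability forces $\tau\lesssim m/\kappa$. On another problem, the noise of the last inner steps inflates the estimate to $L_k^2\approx\kappa^2\eta_{m-1}$. As $\eta_{m-1}=a_{m-1}/L_k$, this gives $L_k\approx1/\theta$, and an epoch gains only $\tau\theta$. The main difficulty is to show that the delayed feedback in (2.1) cannot escape from this regime.

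### 3.1 A Necessary Condition for Convergence

**Lemma 1** *Let $\kappa\ge4$. If a schedule has $\rho<1$, then*

$$\rho\ge m^{-8},\qquad m\ge\frac\kappa C,\qquad\frac\tau m\le\bar a\le\frac{C\ln m}\kappa.$$

*Proof* Take $d=1$, $n=\lfloor\kappa\rfloor$, $f_1(w)=nw^2/2$, $f_i=0$ for $i>1$, and $\tilde w_0=1$. Then $F=w^2/2$, all $L_k$ equal $1$, and $E\tilde w_1=(1-\eta^{\rm in})^m\ne0$. An epoch with stepsizes $a_t$ reads

$$w_{t+1}=(1-a_t)w_t-a_t(\alpha_t-1)(w_t-w_0),$$

where the sampled curvature $\alpha_t$ has mean $1$ and variance $n-1$. For $w_0=1$, the mean of $w_t$ is $\Pi_t=\prod_{s<t}(1-a_s)$. Its variance satisfies $V_0=0$ and

$$V_{t+1}=q_tV_t+(n-1)a_t^2(1-\Pi_t)^2,\qquad q_t=(1-a_t)^2+(n-1)a_t^2\ge1-\tfrac1n.$$

The ratio $E\Delta_{k+1}/E\Delta_k$ tends to $\Pi_m^2+V_m$. Hence $1>\rho\ge V_m\ge a_{m-1}^2a_0^2\ge m^{-8}$.

Since $a_t\le2^{-1/2}$, we have $1-a_t\ge e^{-2a_t}$. Therefore

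$$\sum_ta_t(1-\Pi_t)=\tau-1+\Pi_m\ge\tau-1+e^{-2\tau}\ge e^{-2}.$$

If $m\le n$, the Cauchy-Schwarz inequality gives $1>V_m\ge(1-1/n)^n(n-1)e^{-4}/m$. So $m\ge\kappa/C$ in every case.

It follows that $(n-1)a_t^2\le\kappa/m\le C$. From $q_t\ge(1-a_t)^2(1+(n-1)a_t^2)$ we get $\ln q_t\ge-4a_t+\kappa a_t^2/C$. As $V_2\ge m^{-8}$,

$$0>\ln V_2+\sum_{t\ge2}\ln q_t\ge-8\ln m-4\tau+\frac{\kappa\tau\bar a}C-C.$$

Dividing by $\tau\ge1$ bounds $\bar a$. Finally, $\tau\le m\bar a$ by the Cauchy-Schwarz inequality. ∎

### 3.2 An Example That Inflates the Lipschitz Estimate

Let $\Psi:\mathbb R^2\to\mathbb R$ be odd in each variable, with

$$\Psi(x,s)=xs-\tfrac12(s-x)_+^2+\tfrac12(s-2x)_+^2\qquad(x,s\ge0).$$

It equals $xs$ for $s\le x$ and $3x^2/2$ for $s\ge2x$. It is continuously differentiable and piecewise quadratic, and each piece has Hessian norm at most $3$. For $x>0$,

$$|\partial_1\Psi|\le3x,\qquad0\le\partial_2\Psi\le x,\qquad\partial_2\Psi(x,s)=x\ \text{ if }|s|\le x.\tag{3.1}$$

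Put $\nu=\kappa/2$ and $r=\lfloor\log_3\kappa\rfloor$. Write $w=(x,y)\in\mathbb R\times\mathbb R^r$ and $Y=\sqrt\nu\,y$. For a number $\Lambda^\circ\in[1,\nu]$, chosen later, define

$$F(w)=\frac{x^2}2+\frac{\Lambda^\circ-1}2(x-1)_+^2+\frac\nu2\|y\|^2,\qquad f_\xi(w)=F(w)+\frac1{24}\Psi(x,\xi^TY).\tag{3.2}$$

The index $\xi$ ranges over $\{0,\pm r^{-1/2}\}^r$, so $n=3^r\le\kappa$. By oddness, the average of the $f_\xi$ is $F$. In the variables $(x,Y)$, the function $F$ is $1$-strongly convex and the last term has a $\frac18$-Lipschitz gradient. Hence each $f_\xi$ is convex, and its gradient in $w$ is $\frac98\nu$-Lipschitz. Assumption 1 holds with $\mu=1$ and $L=\kappa$.

Let $1\ge a_0\ge\dots\ge a_{m-1}>0$, and define $\tau$ and $\bar a$ by (2.3). For $\lambda>0$ put $b_t=\lambda a_t$ and $P_t=\prod_{j=t}^{m-1}(1-b_j)_+^2$, with $P_m=1$. Set

$$A(\lambda)=a_0P_0+\sum_{t=0}^{m-1}a_t(P_{t+1}-P_t)=a_{m-1}+\sum_{t=1}^{m-1}(a_{t-1}-a_t)P_t,\qquad\phi(\lambda)=\sqrt{\frac{\lambda^3A(\lambda)}\nu}.\tag{3.3}$$

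The second expression shows that $A$ is continuous and nonincreasing, with $a_{m-1}\le A\le1$. Let $\epsilon_0\le1/8$ be the absolute constant of Lemma 6 in the Appendix.

**Lemma 2** *Let $R\ge1$, and let $\kappa$ be sufficiently large in terms of $R$. Run one epoch on (3.2) with stepsizes $\lambda a_t/\nu$, from a point with $0<x_0\le1$ and $\|Y_0\|\le x_0$. Suppose that*

$$\tau\ge1,\qquad T:=\lambda\tau/\nu\le1/5,\qquad\lambda\bar a\le\epsilon_0,\qquad\phi(\lambda)\ge1/R.$$

*Then $Tx_0/2\le x_0-x_m\le5Tx_0/4$ and $\|Y_m\|\le x_m$. Moreover, put $\zeta=x_0\tau\phi(\lambda)/\sqrt\nu$. With probability at least $1-27/\kappa^2$,*

$$\zeta/C\le\|Y_m\|\le C\zeta,\qquad\|Y_m-Y_0\|\ge\zeta/C,\tag{3.4}$$

*where $C$ does not depend on $R$.*

*Proof* If $x_t\in[3x_0/4,x_0]$, then (3.1) puts the first coordinate of $v_t$ within $x_0/4$ of $x_t$, hence in $[x_0/2,5x_0/4]$. Since $T\le1/5$, induction shows that this holds throughout the epoch. The bounds on $x_0-x_m$ follow.

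The other coordinates satisfy

$$Y_{t+1}=(1-b_t)Y_t+\frac{b_tp_t}{24}\xi_t,\qquad p_t=\partial_2\Psi(x_0,\xi_t^TY_0)-\partial_2\Psi(x_t,\xi_t^TY_t),$$

and $|p_t|\le x_0$. Put $\Theta=\sum_tb_t=\lambda\tau$. The hypotheses give $\Theta\ge\lambda\ge(\nu/R^2)^{1/3}$ and $\sum_tb_t^2\le\epsilon_0\Theta$.

Let $s$ be the largest index with $\sum_{t\ge s}b_t\ge\kappa^{1/4}$. Then $\sum_{t\le s}b_t\ge3\Theta/4$. Monotonicity gives $\frac34\Theta b_s\le\epsilon_0\Theta$, so $b_t\le2\epsilon_0$ for $t\ge s$. In particular, $\sum_{t<s}b_t\ge\Theta/2$.

A step with $b_t>1$ multiplies $\max\{\|Y_t\|,x_0\}$ by at most $2b_t-1\le e^{b_t}$. These steps come first, and their $b_t$ sum to at most $\epsilon_0\Theta$. Every other step multiplies $(\|Y_t\|-x_0/24)_+$ by at most $e^{-b_t}$. Therefore

$$\|Y_t\|\le x_0/24+x_0e^{2\epsilon_0\Theta-\Theta/2}\le x_t\qquad(s\le t\le m).$$

By (3.1), $p_t=x_0-x_t$ for $t\ge s$. Hence $p_s\asymp Tx_0$ and $|p_t-p_s|\le Cx_0\kappa^{-3/4}$. We unroll the recursion from time $s$ and use the telescoping bound $\sum_{t\ge s}b_t\sqrt{P_{t+1}}\le1$ to obtain

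$$\Big\|Y_m-\frac{p_s}{24}Z\Big\|\le x_0e^{-\kappa^{1/4}}+Cx_0\kappa^{-3/4},\qquad Z=\sum_{t\ge s}b_t\sqrt{P_{t+1}}\,\xi_t.\tag{3.5}$$

This error is $o(\zeta)$ as $\kappa\to\infty$, because $\zeta\ge x_0/(R\sqrt\nu)$.

Let $V=\sum_{t\ge s}b_t^2P_{t+1}$. For $t\ge s$ we have $P_{t+1}-P_t=b_t(2-b_t)P_{t+1}$. So in the first expression of (3.3), the terms with $t\ge s$ contribute between $V/\lambda$ and $2V/\lambda$. The other terms are nonnegative and total at most $P_s\le e^{-2\kappa^{1/4}}$. This is less than $A/2$, since $\lambda\le\nu$ gives $A\ge(R\nu)^{-2}$. Thus

$$\lambda A/4\le V\le\lambda A,\qquad p_s\sqrt V\asymp\zeta.$$

The same expression and monotonicity give $A\ge a_tP_{t+1}$. Hence $b_t^2P_{t+1}\le8\epsilon_0V$ for $t\ge s$.

Now condition on the draws before time $s$, which determine $p_s$. Apply Lemma 6 to $Z$, with $u=0$ and with $u=24Y_0/p_s$. Together with (3.5), this gives (3.4) outside an event of probability at most $3\cdot9^{-r}\le27/\kappa^2$. ∎

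### 3.3 The Dynamics of the Stepsize

Lemma 2 will give $\Lambda_{k+1}\asymp L_k\max\{\phi(\nu/L_k),\phi(\nu/L_{k-1})\}$. This recursion has a delay, and $\phi$ need not be monotone. The next lemma controls it on the logarithmic scale.

**Lemma 3** *Let $K\ge1$. Let $\varphi:\mathbb R\to\mathbb R$ be continuous, with $\varphi(z)-\frac32z$ bounded and nonincreasing. There is a number $z^\circ$ with the following property. Suppose that $z_j=l_j=z^\circ$ for $j\le0$, and put $M_j=\max\{\varphi(z_j),\varphi(z_{j-1})\}$. If $k\ge0$ and*

$$|l_{j+1}-z_j+M_j|\le K,\qquad0\le z_{j+1}-\min\{l_{j+1},\dots,l_{j+2-c}\}\le K\tag{3.6}$$

*for $0\le j<k$, then $|\varphi(z_j)|\le1000K$ for all $j\le k$.*

*Proof* We use throughout that $\varphi(z)\ge\varphi(z')-\frac32(z'-z)$ for $z\le z'$.

*Step 1: three estimates.* Suppose that $z^\circ=0$, $\varphi(0)=D\ge30K$, and $\varphi\le D$ on $(-\infty,0]$. Let $0\le i<k$, and suppose that $z_j\le0$ for all $j\le i$.

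(a) We have $z_{j+1}\ge z_j-D-K$ for $j\le i$. Indeed, $z_{j+1}\ge\min\{l_{j+1},z_j-K\}$ and $M_j\le D$.

(b) We have $\varphi\ge-2D-3K$ on $[\min_{j\le i+1}l_j,0]$. To see this, consider a point $z$ that joins the interval when $l_{j+1}$ sets a new minimum. Both $z_j$ and $z_{j-1}$ are at least $z$. By (3.6) and (a), both are at most $z+M_j+D+2K$. Hence

$$\varphi(z)\ge M_j-\tfrac32(M_j+D+2K)\ge-2D-3K.$$

Note that this interval contains every nonpositive $z_j$ with $j\le i+1$.

(c) Suppose that $z_{i+1}>0$. Then $l_{j+1}>-K$ for $i-c<j\le i$. Since $l_1\le-D+K$, this forces $i\ge c$. For these $j$, (3.6) gives $D+\frac32z_j\le\varphi(z_j)\le M_j\le z_j+2K$. Consequently

$$z_j\le-2D+4K,\qquad M_j\le-2D+6K\qquad(i-c<j\le i).$$

*Step 2: the linear case.* In the setting of Step 1, let $\varphi(z)=D+\frac32z$. We claim that all $z_j$ lie in $[-2D-2K,0]$. By (b), it suffices to exclude a first positive term $z_{i+1}$.

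If there is one, (c) gives $\varphi(z_{i-c})\le M_{i-c+1}\le-2D+6K$. By (a) and linearity, $M_{i-c}\le-D/2+7.5K$. Since $z_{i-c}\ge-2D-2K$, we get $l_{i-c+1}\ge-1.5D-10.5K$. The numbers $l_{i-c+2},\dots,l_i$ exceed $-K$, so $z_i\ge-1.5D-10.5K$. As $D\ge30K$, this contradicts $z_i\le-2D+4K$.

*Step 3: the general case.* Let $D=400K$. Translate the variable so that $0$ is the smallest solution of $\varphi(z)=D$. The function $\omega(z)=\varphi(z)-D-\frac32z$ is nonincreasing and vanishes at $0$.

If $\omega(-2D+4K)>5K$, take $z^\circ=0$. Suppose there is a first positive term $z_{i+1}$. Then (b) and (c) give $-2D-5K\le z_i\le-2D+4K$, and

$$\omega(z_i)\le2K-D-z_i/2\le4.5K.$$

This contradicts the monotonicity of $\omega$. So all $z_j\le0$, and (b) proves the lemma.

Otherwise $0\le\omega\le5K$ on $I=[-2D+4K,0]$. Take $z^\circ=-D/3$. While the terms stay in $I$, (3.6) holds for the linear function $D+\frac32z$, with $6K$ in place of $K$. This function has the value $D/2\ge30\cdot6K$ at $z^\circ$. After a translation, Step 2 puts the next term in $[z^\circ-D-12K,z^\circ]\subset I$. By induction all terms lie in $I$, where $|\varphi|\le2D$. ∎

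### 3.4 Lower Bound on the Convergence Rate

**Theorem 1** *Let $\kappa$ be sufficiently large in terms of $\beta$. Every schedule with ceiling $H\le2$ and $\tau\theta\le(\ln\kappa)^{-2}$ satisfies*

$$\rho\ge1-C_\beta\,\tau\theta.$$

*Proof* We may assume $\rho<1$. Since $\tau^3\le\kappa^2a_{m-1}\le\kappa^2\tau/m$, we have $m\le\kappa^2$. Lemma 1 then gives $\bar a\le C\ln\kappa/\kappa$.

Let $K\ge1$ be a constant depending only on $\beta$, fixed below, and let $R=e^{1000K}$. Define $\phi$ by (3.3) from the limits $a_t$. Apply Lemma 3 to $\varphi(z)=\ln\phi(e^z)$ to obtain $z^\circ$.

Call $\lambda$ *regular* if $1/R\le\phi(\lambda)\le R$. In particular, $e^{z^\circ}$ is regular. As $a_{m-1}\le A\le1$, a regular $\lambda$ satisfies

$$(\nu/R^2)^{1/3}\le\lambda\le2R\nu\theta.\tag{3.7}$$

Hence $1/\lambda$, $\lambda\tau/\nu$ and $\lambda\bar a$ tend to zero uniformly as $\kappa\to\infty$.

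Choose $k_0\ge c$ so that, for $k\ge k_0$, the quantities $\tau$, $\bar a$ and $\phi(\lambda)$ computed from $(a_{k,t})_t$ are within a factor $2$ of their limits for all $\lambda\in(0,\nu]$. This is possible because $A$ is positive and jointly continuous in $\lambda\in[0,\nu]$ and the multipliers. The hypotheses of Lemma 2 on the stepsizes then hold, with $2R$ in place of $R$, in each such epoch for which $\nu/L_k$ is regular.

*The initial epochs.* Take $\Lambda^\circ=\nu e^{-z^\circ}$ in (3.2), and start at $(x^\circ,0)$ with $x^\circ>1$. With positive probability, all draws in the first $k_0$ epochs are $\xi=0$. The method then performs gradient descent on $F$ and keeps $y=0$.

On $x\ge1$ we have $\partial_xF=1+\Lambda^\circ(x-1)$. Each step there multiplies this derivative by $1-\eta^{\rm in}\Lambda^\circ$ or by $1-a_{k,t}$, and these factors lie in $(0,1)$. Choose $x^\circ$ so that the initial derivative is the reciprocal of their product. Then $\tilde w_{k_0}=(1,0)$ and $\Lambda_1=\dots=\Lambda_{k_0}=\Lambda^\circ$. We condition on this event and renumber epoch $k_0$ as epoch $0$.

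*The later epochs.* Put $\lambda_j=\nu/L_j$, $z_j=\ln\lambda_j$ and $l_j=\ln(\nu/\Lambda_j)$, with $z_j=l_j=z^\circ$ for $j\le0$. Write the snapshots as $(\tilde x_j,\tilde Y_j)$. Suppose that $\lambda_0,\dots,\lambda_j$ are regular and that (3.4) held in epochs $0,\dots,j$. Consecutive values of $\tilde x$ are comparable, so (3.4) and the triangle inequality give

$$\|\tilde Y_{j+1}-\tilde Y_j\|\asymp\|\tilde Y_{j+1}\|+\|\tilde Y_j\|\asymp\tilde x_j\tau e^{M_j}/\sqrt\nu.$$

This includes $j=0$, where $\tilde Y_0=0$ and $M_0=\varphi(z_0)$. Therefore

$$B:=\frac{\sqrt\nu\,\|\tilde Y_{j+1}-\tilde Y_j\|}{\tilde x_j-\tilde x_{j+1}}\asymp\frac{\nu e^{M_j}}{\lambda_j}.$$

By (3.7), $1\le B\le\nu$ for large $\kappa$. Since $F$ is quadratic on $x\le1$,

$$\Lambda_{j+1}^2=\frac{1+B^2}{1+B^2/\nu^2}\asymp B^2.$$

Thus $|l_{j+1}-z_j+M_j|\le C$, with $C$ independent of $R$. Also, $L_{j+1}$ is between $\min_i\beta_i$ and $1$ times the largest estimate in its window. So (3.6) holds with $K=\max\{1,C,\ln(1/\min_i\beta_i)\}$. By Lemma 3, $\lambda_{j+1}$ is regular. By Lemma 2, $\|\tilde Y_{j+1}\|\le\tilde x_{j+1}$, so the induction continues.

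With conditional probability at least $(1-27/\kappa^2)^k$, we therefore have $\tilde x_k\ge(1-5R\tau\theta)^k$. Since $\Delta_k\ge\tilde x_k^2/2$,

$$\rho\ge(1-27/\kappa^2)(1-5R\tau\theta)^2.$$

The theorem follows because $\tau\theta\ge\kappa^{-2/3}$. ∎

**Corollary 1** *Let $\kappa$ be sufficiently large in terms of $\beta$. Every schedule with ceiling $H\in[1,2]$ satisfies*

$$W\ge\frac{\kappa^{5/(3+H)}}{C_\beta\ln^4\kappa}.$$

*If it is flat, then $W\ge\kappa^{4/3}/(C_\beta\ln^4\kappa)$.*

*Proof* Assume $\rho<1$. Lemma 1 gives $\ln(1/\rho)\le8\ln m$, which settles the case $m\ge\kappa^2$. For $m<\kappa^2$, this bound and Theorem 1 give $\ln(1/\rho)\le C_\beta\ln^3\kappa\cdot\min\{1,\tau\theta\}$. Hence

$$W\ge\frac1{C_\beta\ln^3\kappa}\max\Big\{m,\frac m{\tau\theta}\Big\}.$$

By Lemma 1 and $a_{m-1}\ge m^{-H}$, we have $m/(\tau\theta)\ge\kappa^{5/3}m^{-H/3}/(C\ln\kappa)$. The first claim follows from $\max\{m,\kappa^{5/3}m^{-H/3}\}\ge\kappa^{5/(3+H)}$. For a flat schedule, $m/(\tau\theta)=(\kappa/\bar a)^{2/3}\ge\kappa^{4/3}/(C\ln\kappa)$. ∎

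*Remark 1* The experiments of [6] use $h=k/(1+k)$ and $h=\mathrm{sigmoid}(k-1)$. Both tend to $1$, so $\tau=1$ and $\theta=(m/\kappa^2)^{1/3}$. For large $\kappa$ and $2\le m\le\kappa^2/\ln^6\kappa$, Theorem 1 gives $\rho\ge1-C_\beta(m/\kappa^2)^{1/3}$.

## 4 The Matching Upper Bound

We now let $h$ be linear in the inner counter:

$$h(k,t)=h_-+(h_+-h_-)\,t/m,\qquad\tfrac12\le h_-\le h_+\le2.\tag{4.1}$$

The stepsize then decays geometrically inside each epoch, a familiar device for the last iterate of stochastic gradient descent [8]. Put $\ell=\ln m$. Throughout this section, $m$ is sufficiently large in terms of $c$, and

$$m^{h_-}\ge\kappa\ell^3,\qquad m^{1-h_-}\ge\ell^3\max\{1,(\kappa^2m^{-h_+})^{1/3}\}.\tag{4.2}$$

Up to logarithms, these conditions correspond to Lemma 1 and Theorem 1. They imply $m\ge\kappa\ell^6$.

### 4.1 Analysis of One Epoch

Fix an epoch $k\ge1$, condition on the past, and write $\Delta=\Delta(w_0)$. By (4.2), $\eta_tL\le\ell^{-3}$. For the analysis only, we add a step $t=m$ with $\eta_m=m^{-h_+}/L_k$.

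Split the epoch into $J=\lceil\ell\rceil$ blocks at the times $s_j=\lfloor jm/J\rfloor$. Let $T_j=\sum_{s_{j-1}\le t<s_j}\eta_t$, and let $\tau_1=L_kT_1$, which does not depend on $k$. Over two adjacent blocks the stepsize changes by a bounded factor. Hence

$$\tau_1\ge\frac{m^{1-h_-}}{C\ell},\qquad\sum_{s_{j-1}\le t<s_j}\eta_t^2\le\frac{C\ell\,T_{j+1}^2}m\quad(j<J),\qquad\sum_{t<m}\eta_t^2\le\frac{C\ell^2T_1^2}m.\tag{4.3}$$

Let $(z_t^s)_{t\ge s}$ be exact gradient descent with the same stepsizes, started at $z_s^s=w_s$. Put $u_j=z_{s_j}^{s_{j-1}}$ and $\gamma=\|\nabla F(u_1)\|$. Call the epoch *fast* if $\Delta(u_1)\le\Delta/2$, and *slow* otherwise. This is decided before any index of the epoch is drawn.

**Lemma 4** *With $\sigma^2=16L\Delta$, we have $E\|v_t\|^2\le\sigma^2$ for $t\le m$, and*

$$E(\Delta(w_m)-\Delta)_+\le C\ell^{-2}\Delta.$$

*In a fast epoch, $E\Delta(w_m)\le0.9\Delta$.*

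*Proof* Let $\bar\Delta=\max_{t\le m}E\Delta(w_t)$. By (2.2), $E\|v_t\|^2\le8L\bar\Delta$. Fix $s$. For $t\ge s$, let $d_t$ be the distance from $w_t$ to the convex set $\{F\le F(w_s)\}$. Comparing $w_{t+1}$ with the projection of $w_t$ and using convexity, we get

$$Ed_{t+1}^2\le Ed_t^2-2\eta_tE(F(w_t)-F(w_s))_++8L\bar\Delta\eta_t^2.$$

Since $d_s=0$, for $s\le M\le m$ we have

$$\sum_{t=s}^M\eta_tE(F(w_t)-F(w_s))_+\le4\ell^{-3}\bar\Delta\sum_{t=s}^M\eta_t.$$

So Lemma 7 applies with $\delta=4\ell^{-3}\bar\Delta$, both to $q_t=E(\Delta(w_t)-\Delta)_+$ and to $q_t=E\Delta(w_t)$. The logarithm in that lemma is at most $3\ell$. For the first choice $\bar q_0\le\delta$, so $q_M\le C\ell^{-2}\bar\Delta$ for every $M\le m$. Hence $\bar\Delta\le2\Delta$, and the first two claims follow.

For the last claim, the Cauchy-Schwarz inequality and the descent lemma give

$$\|w_0-u_1\|^2\le T_1\sum_{t<s_1}\eta_t\|\nabla F(z_t^0)\|^2\le\tfrac43T_1(\Delta-\Delta(u_1)).$$

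Take $q_t=E\Delta(w_t)$ and $M=m$. Summing the inequalities

$$E\|w_{t+1}-u_1\|^2\le E\|w_t-u_1\|^2-2\eta_t(q_t-\Delta(u_1))+\eta_t^2\sigma^2$$

shows that, in a fast epoch,

$$\bar q_0\le\Delta(u_1)+\tfrac23(\Delta-\Delta(u_1))+\tfrac12\eta_0\sigma^2\le(\tfrac56+8\ell^{-3})\Delta.$$

Lemma 7 gives $q_m\le(\frac56+C\ell^{-2})\Delta\le0.9\Delta$. ∎

In a slow epoch we bound the numerator and the denominator of the next Lipschitz estimate. Put $\Gamma=3^{-c}\tau_1/32$. By (4.2) and (4.3), $\Gamma\ge1$. The block-by-block control of the gradient below is in the spirit of recursive regularization [9].

**Lemma 5** *In a slow epoch, $\sqrt{\mu\Delta}\le\gamma\le\|\nabla F(w_0)\|$. With probability at least $1-C_\beta\ell^{-2}$,*

$$\Delta(w_m)\le2\Delta,\qquad\|w_m-w_0\|\ge\tfrac12T_1\gamma,\qquad\|\nabla F(w_m)\|\le\gamma+\Gamma\sqrt{\mu\Delta}.\tag{4.4}$$

*Proof* Strong convexity gives $\gamma^2\ge2\mu\Delta(u_1)>\mu\Delta$, and Lemma 8 gives $\gamma\le\|\nabla F(w_0)\|$. Also $\Delta/2<\Delta(u_1)\le e^{-\mu T_1}\Delta$, so $\mu T_1\le1$. By Lemma 4 and Markov's inequality, the first part of (4.4) fails with probability at most $C\ell^{-2}$.

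Since $v_t$ is unbiased and $\nabla F$ is co-coercive,

$$E\|w_{t+1}-z_{t+1}^s\|^2\le E\|w_t-z_t^s\|^2-\frac{\eta_t}LE\|\nabla F(w_t)-\nabla F(z_t^s)\|^2+\eta_t^2\sigma^2.\tag{4.5}$$

With (4.3), $\sigma^2\le16\kappa\gamma^2$ and $m\ge\kappa\ell^6$, this gives $E\|w_m-z_m^0\|^2\le C\ell^{-4}T_1^2\gamma^2$. Apply (A.1) on the first block with $u=z_m^0$. Since $F(u_1)\ge F(z_m^0)$, we get $\|z_m^0-w_0\|\ge T_1\gamma$. So the second part of (4.4) fails with probability at most $C\ell^{-4}$.

For the third part, apply (A.2) on block $j+1$ with $u=u_j$:

$$\|\nabla F(u_{j+1})\|^2\le\|\nabla F(u_j)\|^2+\|w_{s_j}-u_j\|^2/T_{j+1}^2.$$

By (4.5) and (4.3), the last term has expectation at most $C\ell\sigma^2/m$. Summing over $j$ and using Jensen's inequality, we obtain

$$E(\|\nabla F(u_{J-1})\|-\gamma)_+\le C\ell\sigma/\sqrt m.\tag{4.6}$$

Summing (4.5) over $t$ also gives

$$\sum_{t=s}^m\eta_tE\|\nabla F(w_t)-\nabla F(z_t^s)\|^2\le L\sigma^2\sum_{t=s}^m\eta_t^2.\tag{4.7}$$

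We use Lemma 7 with $q_t=E(\|\nabla F(w_t)\|-\gamma)_+$, $p=s_{J-1}$ and $M=m$. For $s\ge p$, we have $\|\nabla F(z_t^s)\|\le\|\nabla F(w_s)\|$, so (4.7) yields $\bar q_s\le q_s+C\sigma\sqrt{L\eta_m}$. For $s=s_{J-2}$ and $t\ge p$, we have $\|\nabla F(z_t^s)\|\le\|\nabla F(u_{J-1})\|$. So (4.6) and (4.7) yield $\bar q_p\le C\ell\sigma/\sqrt m+C\sigma\sqrt{L\eta_m}$. Therefore

$$q_m\le C\ell\sqrt{\mu\Delta}\,\Big(\sqrt{\kappa/m}+\sqrt{\kappa L\eta_m}\Big).$$

Here $\kappa/m\le\ell^{-6}$. By $\mu T_1\le1$, (4.2) and (4.3),

$$\kappa L\eta_m\le\kappa^2m^{-h_+}/\tau_1\le C\tau_1^2\ell^{-6}.$$

Thus $q_m\le C\ell^{-2}\tau_1\sqrt{\mu\Delta}$, and Markov's inequality completes the proof. ∎

### 4.2 Convergence Analysis of SVRG-AS

**Theorem 2** *Let Assumption 1, (4.1) and (4.2) hold, with $m$ sufficiently large in terms of $c$. Put $N=c(c+\lceil2\ln m\rceil)$. Then, for every initial point and initial stepsize,*

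$$E\Delta_{k+N}\le0.95\,E\Delta_k\qquad(k\ge1).$$

*Proof* Call an epoch *good* if it is slow and (4.4) holds. We first show that $N$ consecutive good epochs divide the gap by at least $4$. Define

$$U_j=\|\nabla F(\tilde w_j)\|+\Gamma\sqrt{\mu\Delta_j}.$$

If epoch $j$ is good, Lemma 5 gives

$$U_{j+1}\le\gamma+(1+\sqrt2)\Gamma\sqrt{\mu\Delta_j}\le\min\{3U_j,4\Gamma\gamma\},\qquad\Lambda_{j+1}\le\frac{U_j+U_{j+1}}{T_1\gamma/2}\le\frac{8L_jU_j}{\tau_1\gamma}.$$

Multiplying these bounds gives $\Lambda_{j+1}U_{j+1}\le3^{-c}L_jU_j$. If epochs $j-c+1,\dots,j$ are all good, it follows that

$$L_{j+1}U_{j+1}\le\max_{0\le i<c}3^i\Lambda_{j+1-i}U_{j+1-i}\le\frac13\max_{0\le i<c}L_{j-i}U_{j-i}.$$

Suppose that epochs $k,\dots,k+N-1$ are good. The first $c$ values of $L_jU_j$ are at most $3^{c-1}LU_k$. Hence

$$U_{k+N}\le3^{c-1-N/c}\kappa U_k\le\kappa U_k/(3m^2).$$

Since $\Gamma\sqrt{\mu\Delta_j}\le U_j\le3\sqrt\kappa\,\Gamma\sqrt{\mu\Delta_j}$, we obtain $\Delta_{k+N}\le\kappa^3m^{-4}\Delta_k\le\Delta_k/4$.

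Now condition on the history before epoch $k$. Let $\epsilon=C_\beta\ell^{-2}$ bound both the factor $C\ell^{-2}$ in Lemma 4 and the failure probability in Lemma 5. It can be taken to depend only on $c$ and $m$, and $N\epsilon\to0$ as $m\to\infty$.

Let $\mathcal G_j$ be the event that the $j$ epochs $k,\dots,k+j-1$ are good. Put $X_j=E[\Delta_{k+j}1_{\mathcal G_j}]$, and let $X_j'$ be the part of this expectation on which epoch $k+j$ is fast. Lemma 4 gives $X_{j+1}\le(1+\epsilon)(X_j-X_j')$. Hence $X_j\le2\Delta_k$ for $j\le N$, and

$$\sum_{j<N}X_j'\le\Delta_k-X_N+2N\epsilon\Delta_k.$$

On $\mathcal G_j\setminus\mathcal G_{j+1}$, epoch $k+j$ is either fast, or slow with (4.4) violated. In the second case we use $\Delta_{k+j+1}\le\Delta_{k+j}+(\Delta_{k+j+1}-\Delta_{k+j})_+$. Lemmas 4 and 5 give

$$E[\Delta_{k+j+1}1_{\mathcal G_j\setminus\mathcal G_{j+1}}]\le0.9X_j'+2\epsilon X_j.$$

Each later epoch multiplies this expectation by at most $1+\epsilon$. Therefore

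$$E\Delta_{k+N}\le X_N+(1+\epsilon)^N\sum_{j<N}(0.9X_j'+2\epsilon X_j)\le0.9\Delta_k+0.1X_N+CN\epsilon\Delta_k.$$

Since $X_N\le\Delta_k/4$, the right side is at most $0.95\Delta_k$ for large $m$. ∎

Combining the two directions gives our main result.

**Theorem 3** *Fix the moving average and the initial stepsize. Let $H\in[1,2]$, and let $\kappa$ be sufficiently large in terms of $\beta$. Over all schedules with ceiling $H$,*

$$\frac{\kappa^{5/(3+H)}}{C_\beta\ln^4\kappa}\le\inf W\le C_\beta\,\kappa^{5/(3+H)}\ln^8\kappa.$$

*Over the flat schedules, the same bounds hold with $4/3$ in place of $5/(3+H)$.*

*Proof* The lower bounds are Corollary 1. For the upper bounds, define $h_-$ by $m^{h_-}=\kappa\ell^3$ and take, respectively,

$$m=\lceil\kappa^{5/(3+H)}\ln^7\kappa\rceil,\quad h_+=H,\qquad\text{or}\qquad m=\lceil\kappa^{4/3}\ln^7\kappa\rceil,\quad h_+=h_-.$$

In the first case, (4.2) asks for $m\ge\kappa\ell^6$ and $m^{1+H/3}\ge\kappa^{5/3}\ell^6$. In the second, $m\ge\kappa^{4/3}\ell^6$ suffices. These inequalities hold for large $\kappa$. Moreover, $1/2\le h_-<1$ and $\tau\ge\tau_1\ge1$, so both choices are schedules with ceiling $H$. Theorem 2 gives $\rho\le0.95^{1/N}$, and hence $W\le20mN\le C_\beta m\ln\kappa$. ∎

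*Remark 2* An epoch uses at most $n+2m$ component gradients. With the schedules above, reducing the expected gap after the first epoch by a factor $\varepsilon\le1/2$ takes at most $C_\beta(n+m)\ln\kappa\,\ln(1/\varepsilon)$ of them. For $H=1$, the first schedule is of the type in [6], with $\delta_1=0$ and $\delta_2=1$, and $h_-\to4/5$ as $\kappa\to\infty$.

*Remark 3* Fix a constant $h\in[1/2,1)$, so that $\bar a=m^{-h}$ and $\tau\theta=(m^{3-2h}/\kappa^2)^{1/3}$. Consider the shortest epoch for which polylogarithmically many epochs per digit suffice. By Lemma 1 and Theorems 1 and 2, its length is

$$\kappa^{\max\{1/h,\ 2/(3-2h)\}}$$

up to logarithmic factors. This exponent is smallest at $h=3/4$.

## 5 Conclusion

Up to logarithmic factors, the best worst-case cost of SVRG-AS with a nondecreasing exponent in $[1/2,1]$ is $\kappa^{5/4}$ inner iterations per digit. Reaching it requires the exponent to vary inside each epoch, and no fixed moving average changes it. Letting the exponent rise to $2$ removes the polynomial loss. We have not determined the exact powers of the logarithm. Windows that grow with $\kappa$, non-monotone exponents and the companion method SARAH-AS are not covered by our theorems.

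## A Appendix

**Lemma 6** *There are absolute constants $\epsilon_0\in(0,1/8]$ and $\epsilon_1>0$ with the following property. Let $Z=\sum_t\gamma_t\xi_t$ be a finite sum with deterministic coefficients, where the $\xi_t$ are independent and uniform on $\{0,\pm r^{-1/2}\}^r$. Suppose that $V=\sum_t\gamma_t^2>0$ and $\max_t\gamma_t^2\le8\epsilon_0V$. Then, for every $u\in\mathbb R^r$,*

$$P(\|Z-u\|\le\epsilon_1\sqrt V)\le9^{-r},\qquad P(\|Z\|\ge4\sqrt V)\le9^{-r}.$$

*Proof* The variables $S_i=\sqrt rZ_i$ are independent, with variance $2V/3$. By the Berry-Esseen theorem [10], the distribution function of $S_i$ is within $C\sum_t|\gamma_t|^3/V^{3/2}\le C\sqrt{\epsilon_0}$ of the centered normal one with that variance. So, for small $\epsilon_0$ and $\epsilon_1$,

$$P(|S_i-\sqrt ru_i|\le2\epsilon_1\sqrt V)\le C(\epsilon_1+\sqrt{\epsilon_0})\le1/324.$$

If $\|Z-u\|\le\epsilon_1\sqrt V$, at least half of these $r$ events occur. This has probability at most $2^r324^{-r/2}=9^{-r}$.

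Next, $Ee^{sS_i}\le e^{s^2V/2}$ for all $s$. Averaging over a centered normal $s$ of variance $1/(2V)$ gives $Ee^{S_i^2/(4V)}\le\sqrt2$. By Markov's inequality, $P(\|Z\|^2\ge16V)\le2^{r/2}e^{-4r}\le9^{-r}$. ∎

The next lemma is a weighted form of the suffix averaging argument of Shamir and Zhang [11]; see also [12].

**Lemma 7** *Let $\eta_p,\dots,\eta_M>0$ satisfy $\eta_t\le2\eta_{t+1}$. For real numbers $q_t$, put $R_s=\sum_{t=s}^M\eta_t$ and $\bar q_s=R_s^{-1}\sum_{t=s}^M\eta_tq_t$. If $\delta\ge0$ and $\bar q_s\le q_s+\delta$ for $p\le s<M$, then*

$$q_M\le\bar q_p+3\delta\ln(R_p/\eta_M).$$

*Proof* We have $R_{s+1}(\bar q_{s+1}-\bar q_s)=\eta_s(\bar q_s-q_s)\le\eta_s\delta$. Also $\eta_s/R_{s+1}\le3\eta_s/R_s\le3\ln(R_s/R_{s+1})$. Sum over $s$ and use $\bar q_M=q_M$. ∎

The last lemma is a discrete form of an estimate of Brezis [13] for gradient flows. Potentials of this kind for gradient descent appear in [14].

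**Lemma 8** *Let $F$ be convex with an $L$-Lipschitz gradient. Let $z_{t+1}=z_t-\eta_t\nabla F(z_t)$ with $0<\eta_t\le1/L$. Then $F(z_t)$ and $\|\nabla F(z_t)\|$ are nonincreasing. For $M\ge1$, $T=\sum_{t<M}\eta_t$ and every $u$,*

$$\|z_M-u\|^2+2T(F(z_M)-F(u))+T^2\|\nabla F(z_M)\|^2\le\|z_0-u\|^2,\tag{A.1}$$

$$\|\nabla F(z_M)\|^2\le\|\nabla F(u)\|^2+\|z_0-u\|^2/T^2.\tag{A.2}$$

*Proof* Write $g_t=\nabla F(z_t)$. Co-coercivity gives $(g_t-g_{t+1})^Tg_t\ge\|g_t-g_{t+1}\|^2$, so $\|g_{t+1}\|\le\|g_t\|$. Convexity and smoothness give

$$F(z_t)-F(z_{t+1})\ge\eta_tg_{t+1}^Tg_t+\frac1{2L}\|g_t-g_{t+1}\|^2\ge\frac{\eta_t}2(\|g_t\|^2+\|g_{t+1}\|^2)\ge\eta_t\|g_{t+1}\|^2.$$

Combining this with $g_t^T(z_t-u)\ge F(z_t)-F(u)$, we get

$$\|z_{t+1}-u\|^2\le\|z_t-u\|^2-2\eta_t(F(z_{t+1})-F(u))-\eta_t^2\|g_{t+1}\|^2.$$

These three inequalities show that the left side of (A.1) is nonincreasing in $M\ge0$, which proves (A.1). Finally, convexity gives

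$$\|z_M-u\|^2+2T(F(z_M)-F(u))\ge\|z_M-u\|^2+2T\nabla F(u)^T(z_M-u)\ge-T^2\|\nabla F(u)\|^2,$$

and (A.2) follows. ∎
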